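# Approximating Integral Minimum-Peak-Cost Flows Over Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The staff and vehicles that a transport plan ties up are determined by its busiest moment. Anapolska et al. model this by the minimum-peak-cost temporally repeated flow problem (MPC-TRF). They prove that its integral version is strongly NP-hard on series-parallel networks with unit transit times, unit capacities and costs in $\{0,1\}$. We study how well the integral problem can be approximated on these networks, in terms of the number $m$ of arcs.

For arbitrary demand, ratio $m^{1-\varepsilon}$ is NP-hard for every $\varepsilon>0$, while ratio $m$ is easy. If the demand is the maximum flow value, we give a deterministic algorithm that achieves ratio $m^\varepsilon$ in polynomial time for every fixed $\varepsilon>0$, and ratio $O(\log^4 m)$ in quasi-polynomial time. Under the Exponential Time Hypothesis, the first guarantee is best possible: no polynomial-time algorithm has ratio $m^{o(1)}$. Unless P = NP, this guarantee extends neither to all acyclic graphs nor to transit times and costs encoded in binary.

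## 1 Introduction

A flow over time describes a transport plan in which every arc takes time to traverse. Suppose that the cost of an arc is the workforce needed per unit of flow travelling on it. Then the workforce to be hired is the largest total cost incurred at any one moment, the *peak cost*. Anapolska et al. [1] introduced this objective. They studied it for temporally repeated flows, which feed a fixed set of paths at constant rates. When the goods are indivisible, these rates have to be integers.

The main hardness theorem of [1] states that the integral problem is strongly NP-hard on series-parallel networks with unit transit times, unit capacities and two cost values. Its reduction uses the maximum possible demand and separates peak cost 2 from peak cost 3. It therefore excludes only approximation ratios below $3/2$.

In this work, we keep this class of networks and prove much stronger lower bounds, together with algorithms that match them.

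### 1.1 Related work

**Temporally repeated flows.** Ford and Fulkerson [7] showed that a maximum flow over time can be chosen integral and temporally repeated, and can be computed in polynomial time. Minimising the total cost of a maximum temporally repeated flow is strongly NP-hard [11]. For the peak cost, Anapolska et al. [1] solve the integral problem with maximum demand on unit-cost series-parallel networks and for long time horizons. For arbitrary demand, they show weak NP-hardness in both cases. We know of no earlier approximation algorithm for the integral problem.

**Min-max problems.** Kasperski, Kurpisz and Zieliński [10] show that min-max representatives selection with $K$ scenarios has no $O(\log^{1-\varepsilon}K)$-approximation unless NP has quasi-polynomial algorithms. Their instances fit into the network of [1, Section 3], with one path per item and one time step per scenario. This almost logarithmic bound is the strongest one that we know how to transfer from the literature.

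On the algorithmic side, Li, Xu and Zhang [12] approximate robust paths within polylogarithmic factors in quasi-polynomial time. Bamas, Li and Rohwedder [2] show how to add packing constraints to a dynamic programme. Our Lemma 15 is a deterministic version of their rounding method.

**Balanced path decompositions.** Bhaskar et al. [3] obtain a logarithmic approximation for min-max disjoint paths in series-parallel graphs by composing paths greedily. Our Lemma 13 is their argument. We prove both borrowed lemmas in the form in which we need them.

### 1.2 Our contribution

We call a network with unit transit times and unit capacities a *unit network*. The table summarises our polynomial-time results for integral MPC-TRF. Here $\varepsilon>0$ is any constant, $|I|$ is the encoding length, and ETH is the Exponential Time Hypothesis.

| Networks | Demand | Ratio excluded | Ratio achieved |
|---|---|---|---|
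| series-parallel, unit | arbitrary | $m^{1-\varepsilon}$, if P ≠ NP | $m$ |
| series-parallel, unit | maximum | $m^{o(1)}$, under ETH | $m^\varepsilon$ |
| acyclic, unit | maximum | $m^{1-\varepsilon}$, if P ≠ NP | $m$ |
| series-parallel, numbers in binary | maximum | $2^{\lvert I\rvert^{1-\varepsilon}}$, if P ≠ NP | |

In the first three rows, the lower bounds use only the costs 0 and 1, whereas the algorithms allow arbitrary non-negative costs.

Section 3 treats arbitrary demand by a short reduction. It works even with unit costs, where only weak NP-hardness was known.

Our main result is the second row. Section 4 shows that, under ETH, ratio $m^\varepsilon$ requires time $m^{\Omega(1/\varepsilon)}$. In the hard instances, all maximum temporally repeated flows have the same underlying static flow, so the difficulty lies entirely in the path decomposition. Section 5 achieves ratio $m^\varepsilon$ in time $m^{O(1/\varepsilon^2)}$. Both sections rest on one observation: up to a factor $m^\varepsilon$, the times for which paths are fed fall into $O(1/\varepsilon)$ classes, and these classes behave like commodities.

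Section 6 proves the lower bounds in the last two rows, and Section 7 lists open questions.

## 2 Preliminaries and definitions

We first fix the notation and then derive a combinatorial description of the peak cost in unit networks.

### 2.1 Notation and preliminaries

We write $[k]=\{1,\dots,k\}$ and $z^+=\max\{z,0\}$, and $\log$ has base 2. A *network* is a digraph $G=(V,A)$ with $m\ge2$ arcs, a source $s$ and a sink $t$. Every arc $a$ has a capacity $u_a\in\mathbb N$, a transit time $\tau_a\in\mathbb N$ and a cost $c_a\in\mathbb N_0$. Functions on arcs are extended to paths and arc sets by summation.

A graph is *(two-terminal) series-parallel* if it arises from single arcs by series and parallel compositions. These compositions form a binary *decomposition tree* with $m$ leaves, which can be computed in linear time [14]. The subgraphs at the nodes of this tree are the *components*. Each component has its own source and sink.

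### 2.2 Problem statement and properties

Let $T\in\mathbb N$ be the time horizon. The *duration* of an $s$-$t$ path $p$ is $d(p)=T-\tau(p)$.

An *integral temporally repeated flow* $f$, from now on simply a *flow*, assigns rates $y(p)\in\mathbb N_0$ to the paths of positive duration such that $\sum_{p\ni a}y(p)\le u_a$ for every arc $a$. Path $p$ is fed at rate $y(p)$ during $[0,d(p))$, and flow never waits. The *value* of $f$ is $\sum_p y(p)d(p)$. Flows of the largest possible value $D^{\max}$ are called *maximum*. If $f_a$ denotes the inflow rate of arc $a$, the *peak cost* of $f$ is
$$\max_{\theta\in[0,T)}\ \sum_{a\in A}c_a\int_{\theta-\tau_a}^{\theta}f_a(\xi)\,d\xi .$$

**Definition 1** (*Integral MPC-TRF* [1])**.** Given a network, a horizon $T$ and a demand $D\le D^{\max}$, find a flow of value at least $D$ with minimum peak cost. We denote this minimum by OPT.

A $\rho$-approximation must meet the demand and the horizon, and have peak cost at most $\rho\cdot\mathrm{OPT}$.

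In a unit network, a flow is a set of arc-disjoint paths. We say that the $j$-th arc of such a path $p$ is *occupied* at the times $j,j+1,\dots,j+d(p)-1$.

**Lemma 1.** *The peak cost of a flow in a unit network is the maximum, over all integers $\theta$, of the total cost of the arcs occupied at time $\theta$.*

*Proof.* The amount of flow on the $j$-th arc of $p$ at time $\theta$ is the length of $[\theta-1,\theta)\cap[j-1,j-1+d(p))$. This is linear in $\theta$ between consecutive integers. At an integer, it is 1 if the arc is occupied and 0 otherwise. ∎

Thus the occupied arcs of $p$ form a window of up to $d(p)$ consecutive arcs that slides along $p$.

**Remark 2.** In acyclic networks with unit capacities, nothing changes if we require integrality only of the rates $f_a$. These rates are then 0 or 1, so all paths through a used arc enter it during the same time interval. Pairing the arcs at each node according to these intervals gives arc-disjoint paths with the same rates $f_a$.

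## 3 Arbitrary demand

If the demand is small, a single path of long duration may be far more expensive than an optimal solution. Avoiding such paths is hard.

**Theorem 3.** *For every fixed $\varepsilon\in(0,1)$, it is NP-hard to approximate integral MPC-TRF within $m^{1-\varepsilon}$, even on series-parallel unit networks with unit costs.*

*Proof.* We reduce from Numerical 3-Dimensional Matching, which is strongly NP-complete [8]. An instance consists of three lists of $k$ positive integers with total sum $kB$. It asks for a partition into $k$ triples of sum $B$, each containing one number from every list.

Let $L=(2k^2B)^{\lceil1/\varepsilon\rceil}$. Represent a number $\alpha$ by a path of $L\alpha$ arcs. Compose the paths of each list in parallel and the three resulting graphs in series. Set $T=LB+1$ and $D=k$. Any partition of the arcs into $k$ paths has total duration $k$. Omitting its paths of non-positive duration shows that $D\le D^{\max}$.

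A solution of the matching instance gives $k$ paths of duration 1, so $\mathrm{OPT}\le k$.

Now suppose that there is no solution, and consider a flow of value at least $k$. If all its paths had duration 1, they would form a solution. All durations are congruent to 1 modulo $L$, so some path has duration at least $L+1$. Its first $L$ arcs are occupied at time $L$, and hence $\mathrm{OPT}\ge L$.

Finally, $m=LkB$ is polynomial in $kB$, and $m^{1-\varepsilon}\le L^{1-\varepsilon}kB<L/k$. ∎

**Remark 4.** Ratio $m$ is achievable on every unit network. Use the algorithm of [7] to find the least $c^*$ such that the arcs of cost at most $c^*$ admit a flow of value at least $D$. This flow has peak cost at most $mc^*$. Every feasible flow occupies an arc of cost at least $c^*$ at some time.

## 4 A lower bound for maximum demand

We now turn to maximum demand, which is the setting of the reduction in [1]. By the sparsification lemma [9], ETH implies that there is a $\delta_0>0$ such that 3-SAT cannot be decided in time $O(2^{\delta_0n})$. Here the *size* $n$ of a formula is its number of variables plus its number of clauses.

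**Theorem 5.** *Assume ETH, and consider integral MPC-TRF with $D=D^{\max}$ on series-parallel unit networks with costs in $\{0,1\}$.*

1. *There is a $\delta>0$ such that, for every $\varepsilon\in(0,\delta]$, no $m^\varepsilon$-approximation runs in time $O(m^{\delta/\varepsilon})$. In particular, no polynomial-time algorithm has ratio $m^{o(1)}$.*
2. *No algorithm with a polylogarithmic ratio runs in time $m^{o(\log m/\log\log m)}$.*

The proof has three steps. First, we use durations to give colours to paths. Second, we use colours to compare counters. Third, we encode a formula with few counters.

### 4.1 Durations as colours

**Definition 2** (*List graph*)**.** A list graph is an acyclic digraph, possibly with parallel arcs, in which no arc enters $s$, no arc leaves $t$, and every other node has equal positive in- and out-degree. Every arc $e$ has a non-empty integer interval $[\mathrm{lo}(e),\mathrm{hi}(e)]\subseteq\{0,\dots,R\}$, its *list*. The graph is *colourable* if its arcs can be partitioned into $s$-$t$ paths so that each path has a *colour* belonging to the lists of all its arcs.

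**Lemma 6.** *Let $G_0$ be a series-parallel list graph with $g$ arcs and at most $\Lambda$ arcs on any $s$-$t$ path, and let $L\ge2$ be an integer. In time polynomial in the output size, we can construct a horizon and a series-parallel unit network with $O(g^2\Lambda^2L^{R+1})$ arcs and costs in $\{0,1\}$ such that, for maximum demand, $\mathrm{OPT}\le\Lambda$ if $G_0$ is colourable and $\mathrm{OPT}\ge L$ otherwise.*

*Proof.* Let $S=3\Lambda L^{R+1}$. Let $\pi(v)$ be $(g+2)S$ times the largest number of arcs on an $s$-$v$ path in $G_0$, and set $T=\pi(t)$.

Number the arcs of $G_0$ from 1 to $g$. Replace the $i$-th arc $e=(v,w)$ by a path, its *segment*, with
$$\pi(w)-\pi(v)-L^{\mathrm{lo}(e)}\ \ge\ (g+1)S$$
arcs. In this segment, the $L$ arcs at positions $iS+jL^{\mathrm{hi}(e)}$ for $0\le j<L$ have cost 1, and we call them *costly*. All other arcs have cost 0.

We identify the $s$-$t$ paths of the network with those of $G_0$. The values of $\pi$ telescope, so $d(p)=\sum_{e\in p}L^{\mathrm{lo}(e)}$. With $\gamma(p)=\max_{e\in p}\mathrm{lo}(e)$, we obtain
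$$L^{\gamma(p)}\le d(p)\le\Lambda L^{\gamma(p)}.\tag{1}$$
The value of a flow is the sum of $L^{\mathrm{lo}(e)}$ over the arcs of $G_0$ that it uses. By the degree condition, the arcs of $G_0$ can be partitioned into $s$-$t$ paths. Hence the maximum flows are exactly these partitions.

Next, we show that different segments never incur costs simultaneously. Let the $i$-th arc $e=(v,w)$ lie on a path $p$ of a flow. The number of network arcs on $p$ before $v$ is between $\pi(v)-d(p)$ and $\pi(v)$, and $d(p)\le\Lambda L^R$. Therefore, the costly arcs of this segment are occupied only within the interval
$$(z_e-S/3,\ z_e+2S/3),\qquad\text{where }z_e=\pi(v)+iS.\tag{2}$$
The numbers $z_e$ are distinct multiples of $S$, because $z_e/S\equiv i\pmod{g+2}$. So these intervals are disjoint.

Suppose that $G_0$ is colourable, and take the corresponding partition. For $e\in p$ we have $\gamma(p)\le\mathrm{hi}(e)$, so (1) gives $d(p)\le\Lambda L^{\mathrm{hi}(e)}$. A window of this length contains at most $\Lambda$ costly arcs of the segment of $e$. The peak cost is thus at most $\Lambda$.

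If $G_0$ is not colourable, every partition contains a path $p$ and an arc $e\in p$ with $\gamma(p)>\mathrm{hi}(e)$. Then $d(p)\ge L^{\mathrm{hi}(e)+1}$, so all $L$ costly arcs of this segment are occupied at a common time. ∎

The size of the network is exponential in $R$. We therefore need hard list graphs with very few colours.

### 4.2 Colours as counters

**Definition 3** (*Bag*)**.** A *token* has a type in $[R]$ and can be switched on or off. A *bag* is either a single token, or a union of disjoint bags, its *members*, together with a list of *tests*.

For a bag $X$, let $|X|$ be its number of tokens, $\nu_i(X)$ the number of those of type $i$, and $x_i(X)$ the number of those of type $i$ that are on. We set $x_0=x_{R+1}=\nu_{R+1}=0$. A test of $X$ is an inequality
$$x_i(X)-x_j(X)\ge\beta,\qquad 0\le i<j\le R+1,\quad\beta\in\mathbb Z,$$
that is satisfiable on its own. A switching of the tokens is *valid* for $X$ if it passes the tests of $X$ and of all bags nested in $X$. A token is *subject to* the tests of all bags containing it.

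Tests can bound a single counter $x_i$ from either side. They can compare two counters in only one direction.

**Lemma 7.** *Let $X^*$ be a bag in which every token is subject to at most $\Lambda-1$ tests. We can construct in polynomial time a series-parallel list graph that is colourable if and only if $X^*$ has a valid switching. It has at most $\Lambda|X^*|$ arcs, and at most $\Lambda$ arcs on any $s$-$t$ path.*

*Proof.* We define a graph $G(X)$ for every bag $X$. A token of type $i$ becomes one arc with list $[i-1,i]$. For any other bag, we compose the graphs of its members in parallel. For each test $x_i-x_j\ge\beta$, we then append in series a *bundle* of $|X|$ parallel arcs. Of these arcs,
$$q=\Big(\beta+\sum_{i<l\le j}\nu_l(X)\Big)^+$$
have the list $[i,j-1]$, and the others have the list $[0,R]$.

Give a token of type $i$ the colour $i$ if it is on and the colour $i-1$ if it is off. Exactly $x_i(X)+\sum_{l>i}\nu_l(X)$ tokens of $X$ then have colour at least $i$. So the number of tokens of $X$ with colour in $[i,j-1]$ is
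$$x_i(X)-x_j(X)+\sum_{i<l\le j}\nu_l(X).$$
The test therefore holds if and only if at least $q$ tokens have such a colour. Since the test is satisfiable, $q\le|X|$, and the bundle is well defined. Moreover, the test holds if and only if the tokens of $X$ can be matched bijectively to the arcs of the bundle so that colours belong to lists.

Every $s$-$t$ path of $G(X^*)$ consists of one token arc, followed by one arc from each bundle of each bag containing that token. Conversely, every such choice of arcs is a path. A partition into paths is thus the same as a choice, for every bundle, of a bijection between its arcs and the tokens of its bag. Colouring the paths in accordance with their token arcs is the same as switching the tokens. This proves the equivalence and the size bounds. ∎

The next construction lets one token control exponentially many others, using only three auxiliary types.

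**Lemma 8** (*Amplifier*)**.** *Let $k\ge2$, $\ell\ge1$, $R=k+4$ and $\omega\in\{0,\dots,2^\ell\}^k$. There is a bag with exactly one token of type 1, the* selector*, and exactly $\omega_j$ tokens of type $4+j$ for each $j\in[k]$, the* outputs*, with the following properties.*

1. *In every valid switching with the selector off, all outputs are off.*
2. *There is a valid switching with the selector off, and one with the selector and all outputs on.*
3. *There are at most $(k+8)2^\ell$ tokens, each subject to at most $k+3\ell$ tests.*

*Proof.* We start from the following bags of tokens.

| Bag | Tokens | Tests |
|---|---|---|
| $F_0$ | one each of types 1, 3, 4 | $x_1\ge x_3$ and $x_1\ge x_4$ |
| $F_q$ for $0<q<\ell$ | $2^q$ each of types 2, 3, 4 | $x_2\ge x_3$ and $x_2\ge x_4$ |
| $F_\ell$ | $2^\ell$ of type 2, and the outputs | $x_2\ge x_{4+j}$ for $j\in[k]$ |
| $E_q^i$ for $0\le q<\ell$, $i\in\{3,4\}$ | $2^q$ each of types 2, $i$ | $x_2\ge x_i$ |

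Let $X_0=F_0$. For $0\le q<\ell$, define
$$\begin{aligned}Y_q&=X_q\cup E_q^3\cup E_q^4&&\text{with the tests }x_3\ge2^{q+1}-1\text{ and }x_4\ge2^{q+1}-1,\\X_{q+1}&=Y_q\cup F_{q+1}&&\text{with the test }x_2\le2^{q+2}-2.\end{aligned}$$
The amplifier is $X_\ell$. Property 3 follows by counting.

For property 2, switch all $F$-bags on and all $E$-bags off, or vice versa. In both cases the tests in the table hold, and the tests of $Y_q$ and $X_{q+1}$ hold with equality.

For property 1, let the selector be off. Then all of $F_0$ is off. Assume inductively that $F_0,\dots,F_q$ are off, where $q<\ell$. For $i\in\{3,4\}$, the bags $E_0^i,\dots,E_q^i$ contain exactly $2^{q+1}-1$ tokens of type $i$. The tests of $Y_q$ force all of them to be on.

The tests of these $E$-bags now force all their tokens of type 2 to be on. There are $2^{q+2}-2$ such tokens in total. By the test of $X_{q+1}$, the tokens of type 2 in $F_{q+1}$ are off. By the tests of $F_{q+1}$, so are its other tokens. This completes the induction, and the outputs lie in $F_\ell$. ∎

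### 4.3 The reduction

**Lemma 9.** *There is a constant $C$ with the following property. Given a 3-SAT formula of size $n\ge2$ and an integer $\rho$ with $n\le\rho\le2^n$, we can construct an instance as in Theorem 5 such that $\mathrm{OPT}\le15n$ if the formula is satisfiable and $\mathrm{OPT}\ge16n\rho$ otherwise. The number of arcs and the construction time are at most $2^{C\sqrt{n\log\rho}}$.*

*Proof.* We first use the standard encoding of 3-SAT by subset sums. For each variable, introduce two 0/1 unknowns for its literals and require their sum to be 1. For each clause, require the unknowns of its literals and two private 0/1 unknowns to have sum 3. These $n$ equations in $2n$ unknowns $z_\mu$ are solvable exactly when the formula is satisfiable.

Fix $r\in[n]$. Split the equations into $r$ groups of size at most $\lceil n/r\rceil$, and add up each group with weights $1,6,6^2,\dots$. Both sides of every equation lie in $\{0,\dots,5\}$, so no carries occur. We obtain an equivalent system
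$$\sum_\mu z_\mu\alpha_\mu=b,\qquad\alpha_\mu\in\{0,\dots,2^\ell\}^r,\quad\ell=3\lceil n/r\rceil.\tag{3}$$
With $\bar\alpha=\sum_\mu\alpha_\mu$, we have $0\le b\le\bar\alpha$.

Let $k=2r$. For each $\mu$, take two amplifiers, one for $\omega=(\alpha_\mu,0)$ and one for $\omega=(0,\alpha_\mu)$. Join them into a bag with the test $x_1\le1$. Join all these bags into a bag $X^*$ with the $2r$ tests
$$(x_5,\dots,x_{2r+4})\ge(b,\ \bar\alpha-b).$$

A solution of (3) gives a valid switching. We turn on the selector and outputs of the first amplifier if $z_\mu=1$, and of the second if $z_\mu=0$. The other selector is off.

Conversely, given a valid switching, set $z_\mu=1$ exactly if the selector of the first amplifier is on. In that case, the selector of the second is off. Lemma 8 and the tests of $X^*$ yield
$$\sum_\mu z_\mu\alpha_\mu\ge b\qquad\text{and}\qquad\sum_\mu(1-z_\mu)\alpha_\mu\ge\bar\alpha-b.$$
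Together, these inequalities give (3).

Every token is subject to at most $4r+3\ell+1\le15n-1$ tests. Lemma 7 gives a list graph that is colourable exactly when the formula is satisfiable, with
$$R=2r+4,\qquad\Lambda=15n,\qquad g\le n^{O(1)}2^{3n/r}.\tag{4}$$
Apply Lemma 6 with $L=16n\rho$. Since $n\le\rho$, the resulting network satisfies $\log m=O(n/r+r\log\rho)$. The choice $r=\lceil\sqrt{n/\log\rho}\,\rceil$ proves the lemma. ∎

*Proof of Theorem 5.* Let $M=2^{C\sqrt{n\log\rho}}$. We enlarge $C$ so that the peak cost of a given flow can also be evaluated in time $M$. A $\rho$-approximation for the instance of Lemma 9 decides the formula.

For part 1, let $\delta=\min\{1/C,\ \delta_0/(2C^2)\}$ and $\varepsilon\le\delta$. Choose $\rho=2^{\lceil C^2\varepsilon^2n\rceil}$. For large $n$, we have
$$n\le\rho\le2^n,\qquad m^\varepsilon\le M^\varepsilon\le\rho,\qquad M\le2^{2C^2\varepsilon n}.$$
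An $m^\varepsilon$-approximation with running time $O(m^{\delta/\varepsilon})$ would decide 3-SAT in time $O(M^{\delta/\varepsilon})=O(2^{\delta_0n})$.

For part 2, let the ratio be at most $\log^\kappa m$ for large $m$, where $\kappa\in\mathbb N$. Choose $\rho=n^\kappa$. Then $\log M=\Theta(\sqrt{n\log n})$, so the ratio is at most $\rho$ for large $n$. The running time is $2^{o(\log^2M/\log\log M)}=2^{o(n)}$. ∎

## 5 An algorithm for maximum demand

We now show that every ratio $m^\varepsilon$ can be achieved in polynomial time. Running times in this section omit a polynomial factor in the encoding length of the numbers.

**Theorem 10.** *Consider integral MPC-TRF with $D=D^{\max}$ on series-parallel unit networks with arbitrary costs. For every integer $1\le h\le\lceil\log m\rceil$, a deterministic algorithm achieves ratio $O(h^2m^{2/h}\log^2m)$ in time $m^{O(h^2)}$.*

We may choose $h=\lceil3/\varepsilon\rceil$ and solve networks of bounded size by enumeration, or we may choose $h=\lceil\log m\rceil$.

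**Corollary 11.** *On these instances, ratio $m^\varepsilon$ is achievable in time $m^{O(1/\varepsilon^2)}$ for every fixed $\varepsilon\in(0,1)$, and ratio $O(\log^4m)$ in time $m^{O(\log^2m)}$.*

The cost that an arc causes depends on the whole path through it. We remove this dependence by assigning each used arc a class that describes the duration of its path only roughly. We then find a good assignment on the decomposition tree.

### 5.1 Duration classes

For a potential $\pi\colon V\to\mathbb Z$, the *slack* of an arc $a=(v,w)$ is $\sigma_a=\pi(w)-\pi(v)-1$.

**Lemma 12.** *In a unit network, we can compute in polynomial time a potential $\pi\colon V\to\{0,\dots,T\}$ with the following properties.*

1. *Every $s$-$t$ path satisfies $d(p)=\sigma(p)$.*
2. *A flow is maximum if and only if it uses all arcs of positive slack and no arc of negative slack.*
3. *An arc $(v,w)$ on a path $p$ of a maximum flow is occupied only at times $\theta$ with $\pi(v)-d(p)<\theta\le\pi(v)+d(p)$.*

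*Proof.* By [7], $D^{\max}$ is the maximum of $T|x|-\sum_ax_a$ over all static $s$-$t$ flows $0\le x\le1$, where $|x|$ is the value of $x$. By linear programming duality, it equals the minimum of $\sum_a\sigma_a^+$ over all potentials with $\pi(s)=0$ and $\pi(t)=T$. By total unimodularity, we can compute an integral minimiser. Truncating its values to $[0,T]$ increases no term $\sigma_a^+$.

Property 1 follows by telescoping. The value of a flow is therefore the total slack of its arcs, which gives property 2. For property 3, note that $(v,w)$ is arc number $\pi(v)+1-\sigma'$ of $p$, where $\sigma'\in[0,d(p)]$ is the slack of $p$ before $v$. ∎

We fix this potential and set $L=\lceil(T+1)^{1/h}\rceil$.

**Definition 4** (*Class assignment*)**.** A class assignment consists of disjoint arc sets $X_1,\dots,X_h$, each the support of a static $s$-$t$ flow with values in $\{0,1\}$, that satisfy two conditions.

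- **(a)** Their union contains all arcs of positive slack and no arc of negative slack.
- **(b)** We have $\sigma(X_i\cap H)\le L^ik_i(H)$ for every $i\in[h]$ and every component $H$. Here $k_i(H)$ is the number of arcs of $X_i\cap H$ that leave the source of $H$.

The *blocks* of class $i$ are the sets $\{jL^i,\dots,(j+1)L^i-1\}$ for $0\le j\le T/L^i$. The *load* of such a block is the total cost of the arcs $(v,w)\in X_i$ with $\pi(v)$ in the block.

Condition (b) bounds only averages of slacks, which keeps the number of states small. The greedy composition of Bhaskar et al. [3] turns it into a bound for individual paths.

**Lemma 13.** *Each set $X_i$ of a class assignment can be partitioned in polynomial time into $s$-$t$ paths of slack at most $(1+\ln m)L^i$.*

*Proof.* Let $\beta=L^i$. For every component $H$, from the bottom up, we partition $X_i\cap H$ into $k=k_i(H)$ paths between its terminals. We maintain that their slacks $p_1\ge\dots\ge p_k\ge0$ satisfy
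$$\sum_l(p_l-z)^+\le\beta\,\bigl|\{l:p_l>z\}\bigr|\qquad\text{for all }z\ge0.\tag{5}$$
For $j<k$, the choice $z=p_{j+1}$ shows that the non-increasing numbers $p_l-p_{j+1}$, $l\in[j]$, have mean at most $\beta$. Hence (5) implies
$$\sum_{l=j'}^{j}(p_l-p_{j+1})\le\beta\,(j-j'+1)\qquad\text{for }1\le j'\le j<k.\tag{6}$$

For a single arc, (5) follows from (b). For a parallel composition, we take the union of the two partitions and add their inequalities.

For a series composition, let the two parts have slacks $p_1\ge\dots\ge p_k$ and $p'_1\ge\dots\ge p'_k$. We concatenate the paths in opposite orders, which gives slacks $q_l=p_l+p'_{k+1-l}$. Fix $z\ge0$, and let $\{j',\dots,j\}$ be a maximal interval of indices with $q_l>z$. It suffices to show that $\sum_{l=j'}^j(q_l-z)\le\beta(j-j'+1)$.

- If $j<k$, then $q_l-z\le q_l-q_{j+1}\le p_l-p_{j+1}$ for $l\le j$, and (6) applies.
- If $j'>1$, the symmetric argument applies to the slacks $p'_l$.
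- If $j'=1$ and $j=k$, the sum is at most $\sigma(X_i\cap H)\le\beta k$.

Finally, consider the whole graph, and let $M_j$ be the mean of $p_1,\dots,p_j$. By (6),
$$M_j-M_{j+1}=\frac{M_j-p_{j+1}}{j+1}\le\frac{\beta}{j+1}.$$
By (b), $M_k\le\beta$. Hence $p_1=M_1\le\beta(1+\frac12+\dots+\frac1k)\le\beta(1+\ln m)$. ∎

**Lemma 14.** *Let $\eta=\lceil1+\ln m\rceil$.*

1. *There is a class assignment with all loads at most $3L\cdot\mathrm{OPT}$.*
2. *From a class assignment with all loads at most $\lambda$, we can compute in polynomial time a maximum flow of peak cost at most $h(2\eta+1)\lambda$.*

*Proof.* For part 1, take an optimal flow. Let $X_i$ consist of the arcs of its paths with $L^{i-1}\le d(p)<L^i$. Since $L^h>T$, every path belongs to a class. Condition (a) holds by Lemma 12. Condition (b) holds because slacks on these paths are non-negative, so each path of class $i$ has slack at most $L^i$ inside any component.

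Consider the arcs that contribute to one block of class $i$. Each is occupied at no fewer than $L^{i-1}$ integer times. By Lemma 12, all these times lie in one set of $3L^i$ consecutive integers. Summing the cost over this set shows that $L^{i-1}$ times the load is at most $3L^i\cdot\mathrm{OPT}$.

For part 2, partition every $X_i$ by Lemma 13 and discard the paths of slack 0. The discarded paths contain no arc of positive slack, so the remaining paths form a maximum flow. If an arc $(v,w)\in X_i$ is occupied at time $\theta$, then $\pi(v)\in[\theta-\eta L^i,\theta+\eta L^i)$. This interval meets at most $2\eta+1$ blocks of class $i$. Summing over the classes gives the bound. ∎

### 5.2 Computing a class assignment

A *labelling problem* is given by a rooted tree with $m$ leaves in which every inner node has two children. Every node has at most $N$ possible labels. Every inner node has a set of allowed triples of labels for itself and its children. A labelling is *consistent* if all its triples are allowed. Each label of a leaf has a load vector in $\mathbb Q_{\ge0}^K$, and the load of a labelling is the sum of these vectors over the leaves.

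The next lemma follows the method of [2]. Its proof closes this section.

**Lemma 15.** *For every $h\in\mathbb N$, a deterministic algorithm with running time $(mNK)^{O(h)}$ does one of the following. Either it correctly reports that no consistent labelling has load at most 1 in every coordinate, or it returns a consistent labelling with load at most $120\,h\,m^{1/h}\ln(2K)$ in every coordinate.*

*Proof of Theorem 10.* We first remove two easy cases.

If $T\ge2m$, every path has duration at least $m$, so all arcs of a flow are occupied at time $m$. By Lemma 12, the problem is then a minimum-cost flow problem with lower bounds. This is the case of a long time horizon from [1].

If the arcs of cost 0 admit a flow of value $D^{\max}$, the algorithm of [7] finds it. So we may assume that $T<2m$ and $\mathrm{OPT}\ge1$. In particular, $L=O(m^{1/h})$.

We describe a class assignment by labelling each component $H$ with the vector
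$$\big(k_i(H),\ \sigma(X_i\cap H)\big)_{i\in[h]}.$$
The possible labels are the vectors with entries in $\{0,\dots,mT\}$ that satisfy the inequalities in (b), so $N=m^{O(h)}$. We impose the following local rules.

- A leaf $a$ may have the zero label if $\sigma_a\le0$. If $\sigma_a\ge0$, it may have a label whose only non-zero pair is $(1,\sigma_a)$.
- At a parallel composition, the label is the sum of the children's labels.
- At a series composition, all three labels have the same entries $k_i$, and the slack entries of the children add up to those of the parent.

Equality of the entries $k_i$ at a series composition is flow conservation at the node that joins the two parts. Hence consistent labellings correspond exactly to class assignments. We use one load coordinate per block, so $K\le h(T+1)$. A leaf $a=(v,w)$ of class $i$ contributes $c_a$ to the block of that class containing $\pi(v)$.

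The algorithm proceeds as follows.

1. Compute the potential $\pi$ and a decomposition tree.
2. For $\Gamma=1,2,4,\dots$, divide all loads by $\Gamma$ and apply Lemma 15, until it returns a labelling.
3. Convert the resulting class assignment into a maximum flow by Lemma 14.

By part 1 of Lemma 14, step 2 stops with $\Gamma\le6L\cdot\mathrm{OPT}$. The peak cost of the output is at most
$$h(2\eta+1)\cdot120\,h\,m^{1/h}\ln(2K)\cdot6L\cdot\mathrm{OPT}=O(h^2m^{2/h}\log^2m)\cdot\mathrm{OPT}.$$
The running time is $(mNK)^{O(h)}=m^{O(h^2)}$. ∎

**Remark 16.** Replacing each arc $a$ by $u_a$ parallel paths of $\tau_a$ unit arcs, each of cost $c_a$, preserves values and peak costs. So Theorem 10 holds for all series-parallel networks if $m$ is replaced by $\sum_au_a\tau_a$.

*Proof of Lemma 15.* We build a recursion of logarithmic depth, solve a linear programme on it, and round the solution.

**Step 1: the recursion.** We split the tree in the manner of Brent [4]. A *full task* consists of a node $v$ with a prescribed label and asks for a labelling of the subtree of $v$. A *cut task* also prescribes the label of a proper descendant $w$ of $v$, and omits the subtree of $w$. We write $(v)$ and $(v,w)$ for these tasks and suppress the labels. The *size* $n$ of a task is the number of leaves it covers. A full task at a leaf is *terminal*, and its load is that of its label.

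For every other task, we fix a splitting node $u$ with children $u'$ and $u''$.

- For $(v)$, let $u$ be a deepest node in the subtree of $v$ with more than $n/2$ leaves below it. The subtasks are $(v,u)$, $(u')$ and $(u'')$. All have size at most $n/2$.
- For $(v,w)$, let $u$ be the last node on the path from $v$ to $w$ such that $(v,u)$ has size at most $n/2$. Let $u'$ be the next node on this path. The subtasks are $(v,u)$ and $(u',w)$, both of size at most $n/2$, and the full task $(u'')$ of size at most $n$.

Subtasks of the form $(v,v)$ are omitted. A *rule* of the task is an allowed triple at $u$ that agrees with the prescribed labels. It determines the labels prescribed in the at most three subtasks. We add a start task whose rules choose the label of the root.

A *derivation* applies rules from the start task until only terminal tasks remain. Every inner node is a splitting node exactly once, so derivations correspond to consistent labellings. By induction, the recursion depth is at most $2\log n$ for a full task and $2\log n+1$ for a cut task. The total depth is thus at most $2\log m+1$.

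**Step 2: the linear programme.** Let $b=\lceil(\log_3m)/h\rceil$ and $B=3^b\le3m^{1/h}$. The total depth is at most $5hb$.

A *state* records a task, its depth, and the tasks at depths $0,b,2b,\dots$ on the way to it. There are $(mN)^{O(h)}$ states, and rules act on states in the obvious way. A state whose depth is a multiple of $b$ is a *checkpoint*. A state that is reachable from a checkpoint $\xi$ records $\xi$, so it can be reached only through $\xi$.

We use variables $y(\xi)\ge0$ for states and $y(\xi,\varrho)\ge0$ for their rules, with the following constraints.

- The start state has $y(\xi)=1$. For any other state, $y(\xi)$ is the sum of the variables of the rules producing it.
- Every non-terminal state has $y(\xi)=\sum_\varrho y(\xi,\varrho)$.
- Every terminal state and every checkpoint $\xi$ satisfies $\sum_\zeta y(\zeta)\,\mathrm{load}(\zeta)\le y(\xi)\mathbf 1$. The sum is over the terminal states reachable from $\xi$, including $\xi$ if it is terminal.

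A consistent labelling of load at most $\mathbf 1$ gives a feasible solution by counting occurrences in its derivation. If the programme is infeasible, we report that no such labelling exists.

Otherwise, consider the random derivation in which each occurrence of a state $\xi$ independently chooses rule $\varrho$ with probability $y(\xi,\varrho)/y(\xi)$. By induction on the depth, $\xi$ occurs $y(\xi)$ times in expectation. Let $\mu(\xi)$ be the expected load generated from one occurrence of $\xi$. For terminal states and checkpoints with $y(\xi)>0$, the left-hand side of the last constraint equals $y(\xi)\mu(\xi)$. Hence $\mu(\xi)\le\mathbf 1$ for these states.

**Step 3: rounding.** Let $\gamma=\gamma_0=1/(20hB)$ and $\gamma_{i+1}=\gamma_i(1+B\gamma_i)$. By induction,
$$\gamma_i\le\gamma\Big(1+\frac1{10h}\Big)^i\le2\gamma\qquad\text{for }i\le5h.$$
For a coordinate $j$, let $Z_j(\xi)$ be the product of $1+\gamma\,\mathrm{load}_j(\zeta)$ over the terminal states $\zeta$ generated from $\xi$. We claim that
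$$\mathbb E\,Z_j(\xi)\le1+\gamma_i\,\mu_j(\xi)\tag{7}$$
whenever $y(\xi)>0$ and $\xi$ is terminal or a checkpoint of depth $(5h-i)b$.

This is clear for terminal states, and hence for $i=0$. For any other such checkpoint, perform $b$ levels of the derivation. They produce at most $B$ states $\xi_1,\xi_2,\dots$, each of which is terminal or a checkpoint. The variable $Y=\sum_l\mu_j(\xi_l)$ lies in $[0,B]$ and has mean $\mu_j(\xi)$. Given these states, their derivations are independent. By induction and the inequality $e^z\le1+z+z^2$ on $[0,1]$,
$$\mathbb E\,Z_j(\xi)\le\mathbb E\,e^{\gamma_{i-1}Y}\le1+\gamma_{i-1}(1+B\gamma_{i-1})\,\mu_j(\xi).$$
This proves (7). At the start state, we obtain $\mathbb E\sum_jZ_j\le2K$.

We now apply the method of conditional expectations [13]. All values $\mathbb E\,Z_j(\xi)$ can be computed exactly from the bottom up. They are rationals whose length is polynomial in the size of the programme, since every derivation involves only $O(m)$ factors. Given a partial derivation, the conditional expectation of $Z_j$ is the product of these values over its unexpanded and terminal states. We can therefore choose one rule at a time without increasing the conditional expectation of $\sum_jZ_j$.

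The final labelling has $Z_j\le2K$ for all $j$. Since $(1+\gamma)^z\le1+\gamma z$ on $[0,1]$, its load in each coordinate is at most
$$\frac{\ln(2K)}{\ln(1+\gamma)}\le\frac{2\ln(2K)}{\gamma}\le120\,h\,m^{1/h}\ln(2K).\qquad∎$$

## 6 General acyclic networks and large numbers

The algorithm uses the series-parallel structure, and it needs a bound on the transit times to limit the number of classes. We show that its guarantee is out of reach without these assumptions, unless P = NP.

**Theorem 17.** *For every fixed $\varepsilon\in(0,1)$, it is NP-hard to approximate integral MPC-TRF within $m^{1-\varepsilon}$ on acyclic unit networks with costs in $\{0,1\}$, even for $D=D^{\max}$.*

*Proof.* The following problem is NP-complete [6]. Given an acyclic digraph, nodes $s_1,t_1,s_2,t_2$ and numbers $k_1,k_2$, decide whether there are $k_1$ paths from $s_1$ to $t_1$ and $k_2$ paths from $s_2$ to $t_2$, all pairwise arc-disjoint. We may assume that $k_1$ and $k_2$ are positive and at most the number of arcs.

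Add nodes $s$ and $t$. For $i\in\{1,2\}$, add $k_i$ parallel arcs $(s,s_i)$ and $k_i$ parallel arcs $(t_i,t)$. We may assume that there are $k_1+k_2$ arc-disjoint $s$-$t$ paths, as otherwise the answer is no. Let $g$ bound the numbers of nodes and arcs, and let $L=(4g^3)^{\lceil1/\varepsilon\rceil}$.

Number the nodes topologically, beginning with 0 at $s$ and ending at $t$. Let $\pi(v)$ be $2L$ times the number of $v$, and set $T=\pi(t)$. Replace each arc $(v,w)$ by a segment of $\pi(w)-\pi(v)-\sigma$ unit arcs. Here $\sigma=L$ for the arcs $(s,s_1)$, $\sigma=1$ for the arcs $(s,s_2)$, and $\sigma=0$ otherwise. The segments of the arcs $(t_2,t)$ have cost 1 on every arc. All other costs are 0.

A path has duration $L$ if it starts with $(s,s_1)$, and duration 1 otherwise. So the maximum flows are exactly the sets of $k_1+k_2$ arc-disjoint paths.

In a yes-instance, we can let only paths of duration 1 end with $(t_2,t)$. Then $\mathrm{OPT}\le k_2\le g$. In a no-instance, every maximum flow has a path of duration $L$ that ends with $(t_2,t)$, so $\mathrm{OPT}\ge L$. Finally, $m\le2Lg^2$ gives $m^{1-\varepsilon}<L/g$. ∎

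**Theorem 18.** *For every fixed $\varepsilon\in(0,1)$, it is NP-hard to approximate integral MPC-TRF within $2^{|I|^{1-\varepsilon}}$ on series-parallel networks with unit capacities and with transit times and costs encoded in binary, even for $D=D^{\max}$.*

*Proof.* Take $r=n$ in the proof of Lemma 9. By (4), the list graph has polynomial size.

We modify Lemma 6 by replacing the segment of the $i$-th arc $e$ with three arcs of the same total transit time. The first has transit time $iS$ and cost 0. The second has transit time $L^{R+1}$ and cost $L^{R-\mathrm{hi}(e)}$. The third has the remaining transit time and cost 0.

Durations and maximum flows are unchanged, and the middle arc carries flow only within the interval (2). If it lies on path $p$, its largest cost at any time is
$$L^{R-\mathrm{hi}(e)}\cdot\min\{d(p),\,L^{R+1}\}.$$
As in Lemma 6, inequality (1) now gives $\mathrm{OPT}\le15nL^R$ for satisfiable formulas and $\mathrm{OPT}\ge L^{R+1}$ otherwise.

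Let $L=2^{n^q}$ for a constant $q\in\mathbb N$. Then $|I|\le n^{q+C'}$ for an absolute constant $C'$. If we choose $q>(q+C')(1-\varepsilon)$, the gap $L/(15n)$ exceeds $2^{|I|^{1-\varepsilon}}$ for large $n$. ∎

## 7 Conclusion and outlook

On series-parallel unit networks, the approximability of integral MPC-TRF depends strongly on the demand. For arbitrary demand, the exponent of the simple ratio $m$ cannot be lowered unless P = NP. For maximum demand, every ratio $m^\varepsilon$ is achievable in polynomial time, and under ETH no ratio $m^{o(1)}$ is. The latter bound is unlikely to become an NP-hardness result. By Corollary 11, NP-hardness of any ratio $\omega(\log^4m)$ would give quasi-polynomial algorithms for all of NP.

Several questions are left open. Under ETH, the exponent of the running time for ratio $m^\varepsilon$ lies between $\Omega(1/\varepsilon)$ and $O(1/\varepsilon^2)$, and we have not determined it. Our algorithm is only pseudo-polynomial in the capacities, and our lower bounds do not show that this is necessary. Finally, it would be interesting to know whether duration classes help with other problems in which the path decomposition matters, such as temporally repeated flows with gains [5].
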